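# Strongly geodesically convex problems as active manifolds of convex functions: an isometric embedding theorem

Claude

*Autonomous unpublished manuscript*

**Key words:** partly smooth function, active manifold, Riemannian gradient, geodesic convexity, isometric embedding, predictor-corrector methods.

**AMS 2020 Subject Classification:** *Primary*: 49J52, 53C42; *Secondary*: 53B21, 90C25, 90C53.

## Abstract

Predictor-corrector methods for a nonsmooth convex function work on an active manifold, where the problem becomes a smooth Riemannian one. We ask which Riemannian problems arise in this way. Let $f$ be a smooth geodesically convex function on a complete Riemannian manifold, and let $D$ be a compact sublevel set with nonempty interior on which all eigenvalues of the Hessian exceed $\mu\ge0$. We prove that $D$ embeds isometrically in a Euclidean space as the active manifold of a partly smooth convex function $F$ with modulus of convexity $\mu$. The function $F$ extends $f$, and its shortest subgradient at each point of $D$ is the Riemannian gradient of $f$. Thus the gradient flow of $f$ is the subgradient flow of $F$. No assumption on curvature is needed, and the bound on $\mu$ is sharp. The theorem fails for merely semidefinite Hessians. In contrast with Nash's theorem, the dimension of the Euclidean space cannot be bounded in terms of the dimension of $D$. As a consequence of the theorem, the known obstruction to acceleration in the hyperbolic plane applies to deterministic intrinsic first-order methods on active manifolds of strongly convex functions.

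## 1 Introduction

A nonsmooth convex function often has an *active manifold*, along which it is smooth and across which it is sharp [LOS00], [Lew03]. Proximal iterations locate this manifold [HL04], [DHM06], and fast methods then alternate a tangential step with a step back to it [MS05], [BIM23]. These predictor-corrector methods are understood through Riemannian geometry [MM05]. The link was made precise by Daniilidis, Hare and Malick [DHM06, Corollary 21]. Where the Riemannian gradient lies in the relative interior of the subdifferential, it is the shortest subgradient. Steepest descent on the manifold then coincides with steepest descent in the whole space.

In this region, a nonsmooth convex problem produces a smooth Riemannian problem, and the latter is geodesically convex (Proposition 3). How much of the original convexity does this reduction forget? Geodesically convex optimization differs from its Euclidean counterpart. For instance, negative curvature obstructs acceleration [HM21], [CB22]. One might hope that active manifolds of convex functions escape such phenomena, since the ambient function satisfies a global linear inequality that geodesic convexity does not appear to provide.

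Our main result, Theorem 4, shows that they do not. Consider a smooth geodesically convex function with positive definite Hessian on a compact sublevel set. This set is isometric to the active manifold of a strongly convex function on some $\mathbb R^N$, with the same values and the same steepest descent curves. The ambient modulus of convexity can be any number below the geodesic one. On compact sublevel sets, strongly geodesically convex problems are therefore exactly the problems that this reduction produces from strongly convex functions.

Near a nondegenerate minimizer the statement is elementary, since any isometric embedding given by Nash's theorem [Nas56] will do. On a whole sublevel set it is of a different nature. Section 2 shows that the embedding must depend on the function, that $N$ is unbounded already for the hyperbolic plane, and that the strict inequality on the Hessian cannot be dropped. We know of no earlier result of this kind. A related theorem of Boumal, Criscitiello and Rebjock [BCR26] makes globally Polyak–Łojasiewicz functions on contractible manifolds geodesically convex by changing the metric. Here the metric is kept and the convexity obtained is Euclidean.

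The construction occupies Section 3. To explain its main coordinates, let $T_p(x)$ be the time that the gradient flow of $f$ needs, starting from $x$, to bring $|\nabla f|^2$ down to $p$. Then $f(x)-\min f=\int_0^\infty T_p(x)\,dp$. Under the flow, $T_p$ becomes $\max\{T_p-t,0\}$, which is the subgradient flow of the absolute value. We show that the part of the metric missed by these coordinates is transversal to the flow and decreases along it. This part can be supplied by small spirals at an arbitrarily small cost in convexity. Both devices are singular at the minimizer, where a separate construction on many scales is needed. The spirals and the decomposition of a metric into squares are borrowed from Nash [Nas54], the iterative cancellation of errors from Källén [Käl78], and the final correction from [Nas56], [Gün89]. Section 4 returns to algorithms.

### 1.1 Notation and preliminaries

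**(a) Notions from Riemannian geometry.** "Smooth" means $C^\infty$, up to the boundary if there is one. On a Riemannian manifold with metric $g$ we write $d(x,y)$ for the distance, $\nabla f$ and $\nabla^2f$ for the gradient and Hessian, and $L_X$ for the Lie derivative. "Tensor" means smooth symmetric 2-tensor, and $\preceq$ is the pointwise order of quadratic forms. The symbol $\|\cdot\|$ is the supremum norm.

For a smooth map $\Phi$ into $\mathbb R^N$ we put $X\Phi=d\Phi(X)$ and $G_\Phi=\sum_l d\Phi_l^2$. The map is *isometric* if $G_\Phi=g$. We use the following form of the embedding theorem.

**Theorem 1 (Nash, Günther).** *Let $(D,g)$ be a compact Riemannian manifold with boundary. There are an isometric embedding $\Theta:D\to\mathbb R^{N_0}$ and $\varepsilon_0>0$ with the following property. For every tensor $E$ with $\|E\|_{C^3}\le\varepsilon_0$, there is a smooth map $\Theta_E:D\to\mathbb R^{N_0}$ with $G_{\Theta_E}=g+E$ and $\|\Theta_E-\Theta\|_{C^2}\le1$.*

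For closed manifolds this combines the existence of a free isometric embedding with the perturbation theorem for free maps [Nas56], [Gün89]. The case with boundary follows by extending $g$ and $E$ to the double of $D$, using the extension operator of [See64].

**(b) Notions from variational analysis.** We follow [RW98]. A function $F:\mathbb R^N\to\mathbb R$ is *$\mu$-convex* if $F-\frac\mu2|\cdot|^2$ is convex. A finite convex function $F$ is *partly smooth* relative to a submanifold $\mathcal M$ [Lew03] if three conditions hold:

- the restriction of $F$ to $\mathcal M$ is smooth;
- the restriction of $\partial F$ to $\mathcal M$ is continuous;
- the affine span of $\partial F(z)$ is a translate of the normal space $\mathrm N_{\mathcal M}(z)$ for every $z\in\mathcal M$.

A *subgradient curve* of $F$ is an absolutely continuous solution of $\dot z\in-\partial F(z)$. It is determined by its initial point.

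## 2 Convex realizations

### 2.1 Definition and main result

**Definition 2 (Realization).** *Let $f$ be a smooth function on a Riemannian manifold $D$, with or without boundary. A* realization *of $f$ with modulus $\mu\ge0$ consists of an isometric embedding $\Phi:D\to\mathbb R^N$ and a $\mu$-convex function $F:\mathbb R^N\to\mathbb R$ such that, for all $x\in D$,*

$$F(\Phi(x))=f(x)\qquad\text{and}\qquad \xi(x):=d\Phi_x\nabla f(x)\in\partial F(\Phi(x)).\tag{1}$$

*It is* active *if $F$ is partly smooth relative to $\mathcal M=\Phi(\operatorname{int}D)$ and $\xi(x)\in\operatorname{ri}\partial F(\Phi(x))$ for all $x\in\operatorname{int}D$.*

The vector $\xi(x)$ is the Riemannian gradient of $F$ along $\mathcal M$. It is the tangential part of every subgradient [DHM06, Proposition 12], so (1) says that it is the shortest subgradient. The inclusion carries all the content of the definition. Without it, every smooth $f$ on a compact $D$ would be the restriction of a linear function: take $\varepsilon f$ as one coordinate and embed the metric $g-\varepsilon^2df^2$.

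The following necessary condition is implicit in the comparison of Riemannian and $\mathcal U$-Hessians in [MM05].

**Proposition 3 (Necessary condition).** *If $f$ has a realization with modulus $\mu$, then $\nabla^2f\succeq\mu g$.*

**Proof.** Let $\gamma$ be a unit speed geodesic through an interior point $x=\gamma(0)$, and put $z=\Phi\circ\gamma$. By (1),

$$f(\gamma(t))\ge f(x)+\langle\xi(x),z(t)-z(0)\rangle+\tfrac\mu2|z(t)-z(0)|^2 .$$

The vector $z''(0)$ is normal, while $\xi(x)$ is tangent. Comparing second-order terms gives $(f\circ\gamma)''(0)\ge\mu$. Boundary points follow by continuity. ∎

**Theorem 4 (Embedding theorem).** *Let $(M,g)$ be a Riemannian manifold in which any two points are joined by a minimizing geodesic, for instance a complete connected one. Let $f$ be smooth and geodesically convex on $M$, and suppose that $D=\{f\le c\}$ is compact for some $c>\inf f$. Let $\mu\ge0$ and assume that*

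$$\nabla^2f\succ\mu g\quad\text{on }D.$$

*Then the restriction of $f$ to $D$ has an active realization $(\Phi,F)$ with modulus $\mu$. Moreover, there is $\beta>0$ such that, for all $x\in D$,*

$$\partial F(\Phi(x))=\xi(x)+\{\nu:\ \nu\perp\operatorname{Im}d\Phi_x,\ |\nu|\le\beta\}.\tag{2}$$

The proof is given in Section 3. Together with Proposition 3, the theorem yields a characterization.

**Corollary 5 (Characterization).** *Let $M$, $f$ and $D$ be as in the first two sentences of Theorem 4, with $c$ a regular value. Then $f|_D$ has an active realization with positive modulus if and only if $\nabla^2f\succ0$ on $D$. In that case, the supremum of the possible moduli is the least eigenvalue of $\nabla^2f$ on $D$.*

### 2.2 Examples

The examples take place in the hyperbolic plane $\mathbb H^2$, with polar coordinates $(\rho,\theta)$ about a point $o$ and metric $d\rho^2+\sinh^2\!\rho\,d\theta^2$.

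**Example 6 (Necessity of the strict inequality).** Let $f=h(\rho)$, where $h$ is smooth, even and convex, and $h'=1$ on $[1,\infty)$. Then $f$ is smooth and geodesically convex, with compact sublevel sets. It has no realization on any nonempty open subset of $\{\rho>1\}$.

Indeed, in a realization $\xi=\partial_\rho\Phi$ is a unit vector. For small $t>0$, the subgradient inequality and the isometry give

$$-t\ \ge\ \langle\xi(\rho,\theta),\Phi(\rho-t,\theta)-\Phi(\rho,\theta)\rangle\ \ge\ -|\Phi(\rho-t,\theta)-\Phi(\rho,\theta)|\ \ge\ -t .$$

Hence $\Phi(\rho-t,\theta)=\Phi(\rho,\theta)-t\,\xi(\rho,\theta)$. Differentiating in $\theta$ shows that $\sinh^2(\rho-t)=|\partial_\theta\Phi(\rho-t,\theta)|^2$ is a polynomial in $t$, which is false. ∎

**Example 7 (No bound on the dimension).** Let $h:\mathbb R\to\mathbb R$ be smooth and convex, with $h=0$ on $(-\infty,0]$ and $h'>0$ on $(0,\infty)$. The functions $\ell_\alpha=\sinh\rho\,\sin(\alpha-\theta)$ are linear forms on the hyperboloid, so $\nabla^2\ell_\alpha=\ell_\alpha g$. It follows that $h(\ell_\alpha)$ is geodesically convex. Thus, for $\varepsilon,k>0$, the function

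$$f=\varepsilon\cosh\rho+\int_0^{\pi/2}e^{-k\alpha}h(\ell_\alpha)\,d\alpha$$

has positive definite Hessian and compact sublevel sets.

Fix $R>1$ and let $\Omega=\{R-1\le\rho\le R,\ 0\le\theta\le\pi/4\}$. On $\Omega$, in the orthonormal polar frame,

$$-\nabla f=-\varepsilon\sinh\rho\;e_\rho+\int_\theta^{\pi/2}e^{-k\alpha}h'(\ell_\alpha)\big(\cos(\alpha-\theta)\,e_\theta-\cosh\rho\,\sin(\alpha-\theta)\,e_\rho\big)\,d\alpha .$$

As $k\to\infty$, the normalized weight $e^{-k\alpha}h'(\ell_\alpha)$ concentrates at $\alpha=\theta$, uniformly on $\Omega$. Take $k$ large and then $\varepsilon$ small. The descent curve from $(R,0)$ then satisfies $-1\le d\rho/d\theta\le0$, so it reaches $\theta=\pi/4$ inside $\Omega$. This arc has length at least $\frac\pi4\sinh(R-1)$ and diameter at most $2R$.

In a realization of a sublevel set containing it, the arc becomes a subgradient curve with the same length and no larger diameter. A bounded subgradient curve of a convex function on $\mathbb R^N$ has length at most $C_N$ times its diameter, where $C_N$ depends only on $N$ [MP91], [DDDL15]. Therefore $C_N\ge\pi\sinh(R-1)/(8R)$, and $N$ must tend to infinity with $R$. ∎

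**Example 8 (The embedding depends on the function).** Suppose that one embedding $\Phi$ of a ball $B\subset\mathbb H^2$ served in realizations of all the functions $\frac12d(\cdot,y)^2$, $y\in B$. The subgradient inequality at $x$, tested at $y$, gives $|\Phi(x)-\Phi(y)|\ge\frac12d(x,y)$. So $\Phi$ has metric distortion at most 2. This is impossible for large $B$, since $\mathbb H^2$ contains a bi-Lipschitz copy of the infinite binary tree, and the Euclidean distortion of binary trees tends to infinity with their depth [Bou86]. ∎

## 3 Construction of the embedding

Throughout this section the hypotheses of Theorem 4 hold. The function $f$ has a unique critical point $\bar x$, and we normalize $f(\bar x)=0$. The set $D$ is a compact manifold with boundary, and it contains every geodesic joining two of its points. We put $\rho=d(\cdot,\bar x)$ and $X=\nabla f$, and we fix $m>\mu$ and $L$ such that $mg\preceq\nabla^2f\preceq Lg$ on $D$.

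The flow $S_t$ of $-X$ maps $D$ into itself for $t\ge0$, and

$$|dS_t|\le e^{-mt},\qquad e^{-Lt}\rho(x)\le\rho(S_tx)\le e^{-mt}\rho(x).\tag{3}$$

The letter $C$ denotes constants that may change from line to line.

### 3.1 The gap of a map

For a function or tensor $Z$ on $D$, set

$$\mathcal LZ=\tfrac12L_XZ-\mu Z .$$

In particular $\mathcal Lg=\nabla^2f-\mu g\succeq(m-\mu)g$. If $Z$ vanishes near $\bar x$, then so does

$$\mathcal IZ=2\int_0^\infty e^{2\mu t}S_t^*Z\,dt .$$

By (3), this integral runs over a bounded interval. Since $\frac d{dt}(e^{2\mu t}S_t^*Z)=-2e^{2\mu t}S_t^*\mathcal LZ$, we have

$$\mathcal L\mathcal IZ=\mathcal I\mathcal LZ=Z\qquad\text{for }Z\text{ vanishing near }\bar x.\tag{4}$$

We call a tensor $G$ *exact* if $G(X,\cdot)=d\varphi_G$ for some function $\varphi_G$, normalized by $\varphi_G(\bar x)=0$. For example, $g$ is exact, with $\varphi_g=f$. For exact $G$ we put $q_G=G(X,X)-2\mu\varphi_G$. The identity $(L_XG)(X,\cdot)=L_Xd\varphi_G=d(G(X,X))$ gives

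$$dq_G=2(\mathcal LG)(X,\cdot).\tag{5}$$

For each pair $x,y\in D$, fix a minimizing geodesic $[x,y]$. The *gap* of a smooth map $\Phi$ from $D$ to a Euclidean space is

$$\Gamma_\Phi(x,y)=\int_{[x,y]}G_\Phi(X,\cdot)\;-\;\langle X\Phi(x),\Phi(y)-\Phi(x)\rangle-\frac\mu2|\Phi(y)-\Phi(x)|^2 .$$

When $\Phi$ is isometric, the integral equals $f(y)-f(x)$. The gap is then the slack in the subgradient inequality required by (1). We abbreviate $d(x,y)^2$ to $d^2$. Our goal is an isometric map with $\Gamma_\Phi\ge\gamma d^2$ for some $\gamma>0$.

**Lemma 9 (Calculus of the gap).**

(i) *We have $G_{(\Phi,\Psi)}=G_\Phi+G_\Psi$ and $\Gamma_{(\Phi,\Psi)}=\Gamma_\Phi+\Gamma_\Psi$. Replacing $\Phi$ by $t\Phi$ multiplies $G_\Phi$ and $\Gamma_\Phi$ by $t^2$.*

(ii) *We have $|\Gamma_\Phi|\le\frac12\big(\|d(X\Phi)\|+\mu\|d\Phi\|\big)\|d\Phi\|\,d^2$.*

(iii) *For smooth functions $a\ge0$ and $\theta$, and for $\delta>0$, the spiral $Z=\delta a\,e^{\mathrm i\theta/\delta}:D\to\mathbb C$ satisfies $G_Z=a^2d\theta^2+\delta^2da^2$. If $aX\theta=0$ and $Xa\ge\mu a$, then $\Gamma_Z\ge\delta^2\Gamma_a$.*

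**Proof.** Part (i) is clear. For (ii), the first two terms of the gap combine into $\int_{[x,y]}\langle X\Phi-X\Phi(x),d\Phi\rangle$, and the estimate follows.

The formula for $G_Z$ is a direct computation. If $aX\theta=0$, then $XZ=\delta(Xa)e^{\mathrm i\theta/\delta}$ and $G_Z(X,\cdot)=\delta^2(Xa)\,da$. Expanding the two remaining terms of the gap gives

$$\Gamma_Z(x,y)=\delta^2\Gamma_a(x,y)+\delta^2a(y)\big(Xa(x)-\mu a(x)\big)\Big(1-\cos\frac{\theta(y)-\theta(x)}\delta\Big).$$

The last term is nonnegative. ∎

We call a tensor $G$ *attainable* if, for every $\varepsilon>0$, there is a smooth map $\Phi$ into some Euclidean space with

$$\|G_\Phi-G\|_{C^3}\le\varepsilon\qquad\text{and}\qquad\Gamma_\Phi\ge-\varepsilon d^2 .$$

By Lemma 9(i), the attainable tensors form a convex cone, which is closed under $C^3$ convergence.

### 3.2 Away from the minimizer

**Proposition 10 (Attainable tensors).** *Let $G$ be exact, vanish near $\bar x$, and satisfy $\mathcal LG\succeq0$. Then $G$ is attainable.*

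**Proof.** *Step 1: reduction.* By (5), $q_G$ and $q_g$ do not increase along the flow $S_t$, and they vanish at $\bar x$. Hence $q_G\ge0$. Likewise $q_g>0$ off $\bar x$, because $q_g$ decreases strictly there.

Choose $p_0>0$ so that $\{q_g\le p_0\}$ lies in an open ball about $\bar x$ on which $G$ vanishes. Let $\zeta_0\ge0$ be smooth, equal to 0 near 0 and to 1 on $[p_0,\infty)$. For $\eta>0$ put

$$P=\mathcal L(G+\eta g)\succ0,\qquad q=q_G+\eta q_g,\qquad\zeta(p)=\zeta_0(p/\eta).$$

Then $\zeta(q)=\zeta_0(q_g)$. Indeed, $q_G=0$ on $\{q_g\le p_0\}$, and both sides equal 1 elsewhere. By (4),

$$\mathcal I(\zeta(q)P)=G+\eta\,\mathcal I(\zeta_0(q_g)\mathcal Lg),$$

which tends to $G$ in $C^3$ as $\eta\to0$. It therefore suffices to prove that $\mathcal I(\zeta(q)P)$ is attainable for fixed $\eta$.

By (5), $dq=2P(X,\cdot)$, so $Xq>0$ off $\bar x$. There we decompose

$$P=P^\parallel+P^\perp,\qquad P^\parallel=\frac{dq^2}{2Xq}=\frac{P(X,\cdot)^2}{P(X,X)} .$$

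By the Cauchy–Schwarz inequality, $P^\perp$ is positive semidefinite with kernel $\mathbb RX$. We treat the two parts separately.

*Step 2: the part along the flow.* For $0<p\le q(x)$, let $T_p(x)\ge0$ be the time at which $q(S_tx)=p$. It is smooth in $(x,p)$ and satisfies $XT_p=1$. On $\{q=p\}$ we have $T_p=0$ and $dT_p=dq/Xq$. Define

$$G^\parallel=\int_0^{q(x)}\zeta(p)\,e^{2\mu T_p}\,dT_p^2\;dp .$$

This tensor is smooth and vanishes near $\bar x$. The integrand is annihilated by $\mathcal L$, so only the upper limit contributes to $\mathcal LG^\parallel$. This gives $\mathcal LG^\parallel=\zeta(q)P^\parallel$, and hence $G^\parallel=\mathcal I(\zeta(q)P^\parallel)$ by (4).

Let $h$ be smooth and nondecreasing, with $h=0$ on $(-\infty,0]$ and $h=1$ on $[\tau,\infty)$, where $\tau>0$. Put $\psi(t)=\int_0^te^{\mu s}h(s)\,ds$. Extend $T_p$ by 0 on $\{q<p\}$ and set $u_p=\psi(T_p)$. Since $\psi$ is flat at 0, the function $u_p(x)$ is smooth in $(x,p)$ for $p>0$.

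With $t_1=T_p(x)$ and $t_2=T_p(y)$, we find

$$\Gamma_{u_p}(x,y)=\int_{t_1}^{t_2}\psi'(t)\Big[(\psi'-\mu\psi)(t)-(\psi'-\mu\psi)(t_1)\Big]dt\ \ge\ 0 .$$

The inequality holds because $\psi'\ge0$ and $(\psi'-\mu\psi)'=e^{\mu t}h'\ge0$. Thus each $du_p^2$ is attainable. So is $\int_0^\infty\zeta(p)\,du_p^2\,dp$, as a $C^3$ limit of Riemann sums.

Now $du_p^2=h(T_p)^2e^{2\mu T_p}dT_p^2$, and $T_p\circ S_t=T_p-t$ where $T_p>t$. Writing $h(T_p)^2=\int_0^{T_p}(h^2)'(t)\,dt$ and using Fubini's theorem, we get

$$\int_0^\infty\zeta(p)\,du_p^2\,dp=\int_0^\tau(h^2)'(t)\,e^{2\mu t}S_t^*G^\parallel\,dt .$$

The right side tends to $G^\parallel$ in $C^3$ as $\tau\to0$. Hence $G^\parallel$ is attainable.

*Step 3: the part transversal to the flow.* Choose $p_1>0$ so small that $\zeta=0$ on $[0,2p_1]$ and that $\Sigma=\{q=p_1\}$ lies in the interior of $D$. Write $T=T_{p_1}$. The map $\pi(x)=S_{T(x)}x$ is a submersion from the compact set $\{q\ge p_1\}$ to the hypersurface $\Sigma$, with kernel $\mathbb RX$. So $P^\perp$ defines a positive definite form on $\pi^*\mathrm T\Sigma$.

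A positive definite form is a combination, with positive coefficients, of squares of linear forms, where the squares make up a basis of the space of quadratic forms. At a given point, represent these linear forms as differentials of smooth functions on $\Sigma$. The coefficients remain positive nearby. A partition of unity then gives a finite sum

$$P^\perp=\sum_ib_i\,d\theta_i^2\quad\text{on }\{q\ge p_1\},$$

where the $b_i\ge0$ are smooth and each $\theta_i$ factors through $\pi$. In particular $X\theta_i=0$ on this set. We extend the $\theta_i$ smoothly to $D$. Then

$$\mathcal I(\zeta(q)P^\perp)=\sum_iA_i\,d\theta_i^2,\qquad A_i=\mathcal I(\zeta(q)b_i)\ge0 .$$

Each $A_i$ vanishes on $\{q\le2p_1\}$, and $XA_i\ge2\mu A_i$ by (4).

Let $\zeta_1$ be smooth and nondecreasing, equal to 0 on $[0,3p_1/2]$ and to 1 on $[2p_1,\infty)$. For $\varepsilon>0$ put

$$a_i=\zeta_1(q)\big(A_i+\varepsilon e^{2\mu T}\big)^{1/2}.$$

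These functions are smooth, and they satisfy $a_iX\theta_i=0$ and $Xa_i\ge\mu a_i$. Lemma 9(iii), with $\delta\to0$, together with Lemma 9(ii), shows that $a_i^2d\theta_i^2$ is attainable. Finally, $a_i^2=A_i+\varepsilon\zeta_1(q)^2e^{2\mu T}$ tends to $A_i$ in $C^3$ as $\varepsilon\to0$. This completes the proof. ∎

### 3.3 Near the minimizer

We need two further ingredients. The first reproduces $g$ on a small ball and has a positive gap on all of $D$. It is obtained by compressing $D$ into a region where the embedding $\Theta$ of Theorem 1 is almost flat.

**Lemma 11 (Compression).** *There are constants $C_1\ge1$ and $\alpha,r_0>0$ with the following property. For each $r\in(0,r_0]$ there is a smooth map $\Phi_r$ whose tensor $G_r=G_{\Phi_r}$ is exact, and such that*

(i) *$G_r=g$ on $\{\rho\le r\}$;*

(ii) *$\mathcal LG_r\preceq C_1(r/\rho)^\alpha\,\mathcal Lg$ on $\{\rho>r\}$;*

(iii) *$\Gamma_{\Phi_r}\ge\gamma_rd^2$ for some $\gamma_r>0$.*

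**Proof.** Constants in this proof do not depend on $r$. Fix $\mu<\mu_1<\mu_2<m$ and put $k=f-\mu_2\rho^2/2$. On a small convex normal ball $B\subset\operatorname{int}D$ about $\bar x$ we have, for some $A$,

$$\nabla^2k\succeq0,\qquad \rho^2/A\le k\le A\rho^2,\qquad |dk|^2\le Ak,\qquad \mu_2\nabla^2(\rho^2/2)\succeq\tfrac12(\mu_1+\mu_2)g .$$

Choose a smooth, compactly supported $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,2A]$ and $|t\chi'(t)|\le(\mu_2-\mu_1)/(2A)$. This is possible because $\int^\infty dt/t$ diverges. On $B$ define

$$u=\frac{\mu_2}2\rho^2+r^2\int_0^{k/r^2}\chi(t)\,dt .$$

Its Hessian is $\mu_2\nabla^2(\rho^2/2)+\chi(k/r^2)\nabla^2k+r^{-2}\chi'(k/r^2)\,dk^2$. Consequently

$$\mu_1g\preceq\nabla^2u\preceq Cg .\tag{6}$$

Moreover, $u=f$ near $\{\rho\le r\}$, and $u-\mu_2\rho^2/2$ is constant on $\{\rho\ge Rr\}$ for some constant $R$.

Let $U_t$ be the flow of $+\nabla u$ in $B$. By (6), $\rho$ grows at least like $e^{\mu_1t}$ along it. An orbit starting at $z$ with $\rho(z)=r$ thus passes the radius $Rr$ within a bounded time. From then on the flow is the dilation by $e^{\mu_2t}$ in normal coordinates. As long as the orbit remains in $B$, we obtain

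$$\rho(U_tz)\le Cre^{\mu_2t},\qquad|dU_t(z)|\le Ce^{\mu_2t}.\tag{7}$$

For $x\in D$, let $T(x)$ be the first time at which $\rho(S_tx)\le r$. If $\rho(x)>r$, then (3) gives

$$L^{-1}\log(\rho(x)/r)\le T(x)\le m^{-1}\log(\rho(x)/r).$$

Define $\Lambda(x)=U_t(S_tx)$ for any $t\ge T(x)$. The choice of $t$ is irrelevant, since $U_s\circ S_s$ is the identity on $\{\rho\le r\}$. By (7),

$$\rho(\Lambda(x))\le Cr^{1-\mu_2/m}.\tag{8}$$

So, for small $r$, the orbits involved stay in $B$ and $\Lambda$ is well defined. Using one large $t$ for all $x$ shows that $\Lambda$ is a smooth embedding of $D$ into $B$. It is the identity on $\{\rho\le r\}$, and $d\Lambda(X)=\nabla u\circ\Lambda$.

At a point $x$ with $\rho(x)>r$ we have $d\Lambda=dU_t\,dS_t$ with $t=T(x)$. By (3) and (7),

$$|d\Lambda_x|\le Ce^{-(m-\mu_2)T(x)}\le C\,(r/\rho(x))^{(m-\mu_2)/L}.$$

Put $\Phi_r=\Theta\circ\Lambda$. Then $G_r=\Lambda^*g$, which gives (i). We also have

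$$G_r(X,\cdot)=d(u\circ\Lambda),\qquad\mathcal LG_r=\Lambda^*(\nabla^2u-\mu g)\preceq C|d\Lambda|^2g .$$

This proves exactness, and it proves (ii) with $\alpha=2(m-\mu_2)/L$.

For (iii), write $x'=\Lambda(x)$ and $y'=\Lambda(y)$. Let $v$ be the initial velocity of the minimizing geodesic from $x'$ to $y'$, with $|v|=d(x',y')$. Then $|\Theta(y')-\Theta(x')|\le|v|$ and $\Theta(y')-\Theta(x')=d\Theta_{x'}v+O(|v|^2)$. Using (6),

$$\Gamma_{\Phi_r}(x,y)\ge u(y')-u(x')-du_{x'}(v)-C|\nabla u(x')|\,|v|^2-\frac\mu2|v|^2\ge\Big(\frac{\mu_1-\mu}2-C\rho(x')\Big)|v|^2 .$$

By (8), the last coefficient is at least $(\mu_1-\mu)/4$ for small $r$. The embedding $\Lambda$ of the compact manifold $D$ is bi-Lipschitz, and (iii) follows. ∎

The tensor $\mathcal LG_r$ may exceed $\mathcal Lg$ at scale $r$, so Proposition 10 does not apply to $g-G_r$. We will average over many scales, so that the excess at one scale is covered by the decay of the contributions from smaller scales. The smallest scale needs a different treatment, which is our second ingredient.

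Fix a smooth nonincreasing $w:[0,\infty)\to(0,1]$ with $w=1$ on $[0,1]$ and $w(t)=1/t$ for $t\ge2$. Put $w_s=w(f/s^2)$. The tensor $w_sg$ is exact and equals $g$ near $\bar x$. Since $Xw_s\le0$,

$$\mathcal L(w_sg)\preceq w_s\,\mathcal Lg .\tag{9}$$

**Lemma 12 (The smallest scale).** *For every $\sigma>0$ there are a constant $C$ and smooth maps $\Psi_s$, defined for small $s>0$, such that*

$$\lim_{s\to0}\|G_{\Psi_s}-w_sg\|_{C^3}=0\qquad\text{and}\qquad\Gamma_{\Psi_s}\ge-Cs^{-\sigma}d^2 .$$

**Proof.** Constants in this proof do not depend on $s$. List as $\theta_l$ the functions $(\Theta_i\pm\Theta_j)/(2\sqrt{N_0})$, $1\le i,j\le N_0$. Then $\sum_ld\theta_l^2=g$, and the $d\theta_l^2$ span the quadratic forms at every point. So there are smooth fiberwise linear functionals $c_l$ with $E=\sum_lc_l(E)\,d\theta_l^2$ for every tensor $E$.

We use the scaled norms $[Z]_k=\max_{j\le k}s^j\|\nabla^jZ\|$. Since $|\nabla f|\le C\sqrt f$, we have $|\nabla^jf|\le C_j(s^2+f)^{1-j/2}$ for all $j\ge1$. Also $|(\log w)^{(j)}(t)|\le C_j(1+t)^{-j}$. The chain rule gives $|\nabla^j\log w_s|\le C_js^{-j}$. Hence $w_s$ and the one-form $\vartheta=\frac s2\,d\log w_s$ are bounded in each norm $[\cdot]_k$.

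Put $\varepsilon=s^\sigma$. For positive functions $b=(b_l)$, consider the family of spirals

$$\Psi=\Big(\varepsilon s\sqrt{w_s}\;b_l\;e^{\mathrm i\theta_l/(\varepsilon s)}\Big)_l .$$

By Lemma 9(iii),

$$G_\Psi=w_s\Big(\sum_lb_l^2\,d\theta_l^2+\varepsilon^2Q(b)\Big),\qquad Q(b)=\sum_l(s\,db_l+b_l\vartheta)^2 .$$

Define recursively

$$b_l^{(0)}=1,\qquad b_l^{(j+1)}=\Big(1-\varepsilon^2c_l\big(Q(b^{(j)})\big)\Big)^{1/2}.$$

On bounded sets for the norm $[\cdot]_{k+1}$ we have $[Q(b)]_k\le C$ and $[Q(b)-Q(b')]_k\le C[b-b']_{k+1}$. Induction on $j$ shows that, for each fixed $j$ and small $s$, the iterates up to $b^{(j)}$ are well defined, and

$$[b^{(j)}-1]_k\le C_{j,k}\,\varepsilon^2,\qquad[b^{(j)}-b^{(j-1)}]_k\le C_{j,k}\,\varepsilon^{2j}\qquad\text{for every }k .$$

Fix $j$ with $2j\sigma>3$, and let $\Psi_s$ correspond to $b=b^{(j)}$. Then

$$G_{\Psi_s}-w_sg=\varepsilon^2w_s\big(Q(b^{(j)})-Q(b^{(j-1)})\big).$$

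The $C^3$ norm of the right side is at most $Cs^{-3}\varepsilon^{2j+2}$, which tends to 0.

Finally, direct differentiation gives $|d\Psi_s|\le C$ and $|\nabla d\Psi_s|\le C\sqrt{w_s}/(\varepsilon s)$. Since $w(t)\le2/t$, we also have $|X|\sqrt{w_s}\le Cs$. Therefore $\|d(X\Psi_s)\|\le C/\varepsilon$, and Lemma 9(ii) gives the bound on the gap. ∎

### 3.4 Proof of the embedding theorem

We first combine the three ingredients. The essential point is that the constant $\gamma_0$ below does not depend on the accuracy.

**Proposition 13 (Almost isometric maps with a fixed gap).** *There is $\gamma_0>0$ such that, for every $\varepsilon>0$, some smooth map $\Phi'$ satisfies*

$$\|G_{\Phi'}-g\|_{C^3}\le\varepsilon\qquad\text{and}\qquad\Gamma_{\Phi'}\ge(\gamma_0-\varepsilon)d^2 .$$

**Proof.** With the constants of Lemma 11, put $\omega=1/(4C_1)$, $r_j=2^{-j/\alpha}r_0$ and $\gamma_0=\omega\gamma_{r_0}$. For a large integer $J$, set

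$$\omega_j=\omega(1-\omega)^j\quad(0\le j<J),\qquad\omega_J=(1-\omega)^J,\qquad s=\tfrac12\sqrt m\;r_{J-1}.$$

The weights $\omega_0,\dots,\omega_J$ sum to 1. Hence the exact tensor

$$G=g-\sum_{j<J}\omega_jG_{r_j}-\omega_Jw_sg$$

vanishes near $\bar x$. We claim that $\mathcal LG\succeq0$.

Where $\rho\le r_{J-1}$, Lemma 11(i) and (9) give $\mathcal LG\succeq\omega_J(1-w_s)\mathcal Lg\succeq0$.

At any other point, let $i$ be the least index with $r_i<\rho$. There $f\ge m\rho^2/2\ge2s^2$, so $w_s\le\frac12$. By Lemma 11 and (9), the sum $\sum_{j<J}\omega_j\mathcal LG_{r_j}+\omega_J\mathcal L(w_sg)$ is at most $\mathcal Lg$ multiplied by

$$\sum_{j<i}\omega_j+C_1\sum_{i\le j<J}2^{i-j}\omega_j+\frac{\omega_J}2\ \le\ 1-(1-\omega)^i+2C_1\omega(1-\omega)^i+\frac{(1-\omega)^i}2\ =\ 1 .$$

This proves the claim. By Proposition 10, $G$ is attainable.

Define $\sigma>0$ by $2^{-2\sigma/\alpha}=1-\omega$. Then $\omega_J\le Cs^{2\sigma}$, with $C$ independent of $J$. Apply Lemma 12 with this $\sigma$. For $J$ large enough,

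$$\omega_J\|G_{\Psi_s}-w_sg\|_{C^3}\le\frac\varepsilon2,\qquad\omega_J\Gamma_{\Psi_s}\ge-Cs^\sigma d^2\ge-\frac\varepsilon2d^2 .$$

Fix such a $J$. Then choose a map $\Xi$ with $\|G_\Xi-G\|_{C^3}\le\varepsilon/2$ and $\Gamma_\Xi\ge-\frac\varepsilon2d^2$. By Lemma 9(i) and Lemma 11(iii), the map

$$\Phi'=\big(\sqrt{\omega_0}\,\Phi_{r_0},\dots,\sqrt{\omega_{J-1}}\,\Phi_{r_{J-1}},\ \sqrt{\omega_J}\,\Psi_s,\ \Xi\big)$$

has the required properties. ∎

**Proof of Theorem 4.** *The embedding.* By Lemma 9(ii), there is a constant $C_2$ such that all the maps $\Theta_E$ of Theorem 1 satisfy $\Gamma_{\Theta_E}\ge-C_2d^2$. Fix $\eta\in(0,\frac12)$ with $\eta C_2\le\gamma_0/8$. Take $\Phi'$ from Proposition 13 with $\varepsilon\le\min\{\gamma_0/2,\eta\varepsilon_0\}$, and put

$$E=\frac{1-\eta}\eta\,(g-G_{\Phi'}),\qquad\Phi=\big(\sqrt{1-\eta}\;\Phi',\ \sqrt\eta\;\Theta_E\big).$$

Then $G_\Phi=g$ and $\Gamma_\Phi\ge\gamma d^2$ with $\gamma=\gamma_0/8$. With $\xi=X\Phi$, this reads

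$$f(y)\ge f(x)+\langle\xi(x),\Phi(y)-\Phi(x)\rangle+\frac\mu2|\Phi(y)-\Phi(x)|^2+\gamma\,d(x,y)^2\tag{10}$$

for all $x,y\in D$. If $\Phi(x)=\Phi(y)$, adding (10) to the same inequality with $x$ and $y$ exchanged gives $x=y$. So $\Phi$ is an embedding.

*The convex function.* If $\nu\perp\operatorname{Im}d\Phi_x$, Taylor's formula along $[x,y]$ gives

$$|\langle\nu,\Phi(y)-\Phi(x)\rangle|\le C_3|\nu|\,d(x,y)^2$$

for some $C_3>0$. Put $\beta=\gamma/(2C_3)$. As usual in convex interpolation, we take an upper envelope:

$$F(z)=\max\Big\{f(x)+\langle\xi(x)+\nu,z-\Phi(x)\rangle+\frac\mu2|z-\Phi(x)|^2\ :\ x\in D,\ \nu\perp\operatorname{Im}d\Phi_x,\ |\nu|\le\beta\Big\}.$$

The index set is compact, so $F$ is finite and $\mu$-convex.

At $z=\Phi(y)$, the term indexed by $(x,\nu)$ is at most $f(y)-\frac\gamma2d(x,y)^2$ by (10). It equals $f(y)$ when $x=y$. Thus $F(\Phi(y))=f(y)$, and the maximizing indices are exactly the pairs $(y,\nu)$. The subdifferential of such a maximum is the convex hull of the gradients of the maximizing terms [RW98, Theorem 10.31]. This gives (2).

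Formula (2) shows that $\partial F$ is continuous along $\mathcal M$, that its affine span is a translate of the normal space, and that $\xi$ lies in its relative interior. The realization is therefore active. ∎

## 4 Consequences for predictor-corrector methods

### 4.1 Descent curves and proximal points

The manifold of Theorem 4 is the one that the standard nonsmooth methods find and follow.

**Corollary 14 (Correspondence of methods).** *Under the hypotheses of Theorem 4 with $\mu>0$, let $(\Phi,F)$ be the realization obtained there.*

(i) *For each $x\in D$, the subgradient curve of $F$ from $\Phi(x)$ is the image of the Riemannian gradient descent curve of $f$ from $x$.*

(ii) *For small $\lambda>0$, every proximal point sequence for $F$ with parameter $\lambda$, started anywhere in $\mathbb R^N$, lies on $\mathcal M$ after finitely many steps.*

(iii) *At $\Phi(x)\in\mathcal M$, the predictor of the conceptual $\mathcal{VU}$-proximal algorithm [DHM06, Section 4.2] is the image under $d\Phi_x$ of the Riemannian Newton direction of $f$.*

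**Proof.** The curve $\Phi(S_tx)$ has velocity $-\xi(S_tx)$, so (i) follows from (1). A proximal sequence converges to the unique minimizer $\Phi(\bar x)$, where $0\in\operatorname{ri}\partial F$. By [DHM06, Theorem 28], the proximal mapping sends a neighborhood of this point into $\mathcal M$, which gives (ii). Part (iii) holds because an isometry preserves Riemannian gradients and Hessians. ∎

### 4.2 Ambient convexity does not restore acceleration

On an affine active manifold, Nesterov's method reduces the error by a constant factor in $O(\sqrt\kappa)$ steps, where $\kappa$ is the condition number along the manifold. For curved manifolds, call a method *intrinsic* if it uses only the Riemannian structure, together with the values and Riemannian gradients at the points it queries.

Extending [HM21], Criscitiello and Boumal [CB22] proved the following. There are absolute constants $c_1,\kappa_0>0$ such that each $\kappa\ge\kappa_0$ admits a radius $R$ with this property. For every deterministic intrinsic method on $\mathbb H^2$, there are $\mu_0>0$ and a smooth function $f$ such that:

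- $\nabla^2f\succeq\mu_0g$ everywhere, and $\nabla^2f\preceq\kappa\mu_0g$ on $B(o,R)$;
- the minimizer of $f$ lies in $B(o,R)$;
- none of the first $\lfloor c_1\kappa/\log\kappa\rfloor$ queries is within distance $c_1R$ of the minimizer.

**Corollary 15 (Lower bound on active manifolds).** *This lower bound persists when the objective is required to be the restriction of a strongly convex function to its active manifold. More precisely, the hard function has an active realization with modulus $\mu_0/2$ on a sublevel set whose interior contains $B(o,R)$ and all of these queries. On that ball, the ratio of the Riemannian smoothness constant to the ambient modulus is at most $2\kappa$.*

**Proof.** The sublevel sets of $f$ are compact and exhaust $\mathbb H^2$. Apply Theorem 4, with $\mu=\mu_0/2$, to a sufficiently large one. ∎

**Remark 16.** Corollary 15 concerns intrinsic methods only. The embedding depends on $f$, as Example 8 shows it must, so a method that reads ambient coordinates may learn more. Theorem 4 is an existence result: its proof uses the gradient flow of $f$ and gives no explicit bound on $N$. It treats one compact sublevel set at a time, and we make no claim about realizing a whole noncompact manifold.

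## References

[BCR26] N. Boumal, C. Criscitiello, and Q. Rebjock. Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

[BIM23] G. Bareilles, F. Iutzeler, and J. Malick. Newton acceleration on manifolds identified by proximal gradient methods. *Math. Programming*, 200:37–70, 2023.

[Bou86] J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.*, 56:222–230, 1986.

[CB22] C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In *Conference on Learning Theory*, PMLR 178, 2022.

[DDDL15] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*, 25:1211–1239, 2015.

[DHM06] A. Daniilidis, W. Hare, and J. Malick. Geometrical interpretation of the predictor-corrector type algorithms in structured optimization problems. *Optimization*, 55:481–503, 2006.

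[Gün89] M. Günther. On the perturbation problem associated to isometric embeddings of Riemannian manifolds. *Ann. Global Anal. Geom.*, 7:69–77, 1989.

[HL04] W. L. Hare and A. S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. *J. Convex Anal.*, 11:251–266, 2004.

[HM21] L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In *Advances in Neural Information Processing Systems* 34, 2021.

[Käl78] A. Källén. Isometric embedding of a smooth compact manifold with a metric of low regularity. *Ark. Mat.*, 16:29–50, 1978.

[Lew03] A. S. Lewis. Active sets, nonsmoothness and sensitivity. *SIAM J. Optim.*, 13:702–725, 2003.

[LOS00] C. Lemaréchal, F. Oustry, and C. Sagastizábal. The $\mathcal U$-Lagrangian of a convex function. *Trans. Amer. Math. Soc.*, 352:711–729, 2000.

[MM05] S. A. Miller and J. Malick. Newton methods for nonsmooth convex minimization: connections among $\mathcal U$-Lagrangian, Riemannian Newton and SQP methods. *Math. Programming*, 104:609–633, 2005.

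[MP91] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 38:211–227, 1991.

[MS05] R. Mifflin and C. Sagastizábal. A $\mathcal{VU}$-algorithm for convex minimization. *Math. Programming*, 104:583–608, 2005.

[Nas54] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 60:383–396, 1954.

[Nas56] J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.*, 63:20–63, 1956.

[RW98] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.

[See64] R. T. Seeley. Extension of $C^\infty$ functions defined in a half space. *Proc. Amer. Math. Soc.*, 15:625–626, 1964.
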